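\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,parskip}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Cop}{\mathcal C}
\newcommand{\HC}{(\mathcal H_{\mathcal C})}
\newcommand{\HPi}{(\mathcal H_{\Pi})}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\I}[1]{\mathbf 1\{#1\}}
\newcommand{\dd}{\mathrm d}
\newcommand{\cS}{\check S}

\title{An observable and asymptotically optimal test for net survival
under dependent causes of death}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Net survival is estimated from registries in which the cause of death is missing.
Laverny, Graff\'eo and Giorgi extended the Pohar Perme estimator to causes linked by a given copula.
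They proved a chi-square limit for a log-rank-type statistic that depends on the unknown net survival, and left its observable version open.
We construct an observable statistic with the same limit.
It needs no lower bound on individual weights and allows censoring to depend on covariates.
Under regularity conditions it has optimal local power against proportional excess hazards, and the same construction gives an efficient estimator of net survival.
The starting point is a derivative-free estimator that satisfies an exponential inequality for every copula and every sample size.
We also find the limit of the generalized Pohar Perme estimator for smooth copulas.
It is consistent and asymptotically Gaussian, but its plug-in variance is in general inconsistent, and the asymptotic level of its plug-in test can be arbitrarily close to one.
\end{abstract}

\section{Introduction}

Cancer registries record when their patients die, but seldom record reliably why.
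To compare cohorts that differ in age, period or country, relative survival methods use life tables to remove the mortality due to other causes.
What remains is called net survival.
Its value depends on how the two causes of death are associated, and most of the literature takes them to be independent.

The model is as follows.
Each patient has covariates $\bm X$ in a Euclidean space and three positive times: $E$ to death from the cancer, $P$ to death from other causes, and $C$ to censoring.
Put $O=E\wedge P$, $T=O\wedge C$ and $\Delta=\I{O\le C}$.
The data are $n$ independent copies $(\bm X_i,T_i,\Delta_i)$.
The survival function $S_{P_i}$ of $P_i$ given $\bm X_i$ is known.
The survival function $S_E=e^{-\Lambda_E}$ of $E$ is unknown and does not depend on $\bm X$, except through the group when groups are compared.
Both are continuous.
Conditionally on $\bm X$, censoring is independent of $(E,P)$, and $(E,P)$ has a known survival copula $\Cop$.
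Hence
\[
\HC:\qquad S_{O_i}(t):=\PP(O_i>t\mid \bm X_i)=\Cop\bigl(S_E(t),S_{P_i}(t)\bigr).
\]

Under the independence copula $\Pi$, the reference estimator is that of Pohar Perme, Stare and Est\`eve~\cite{PP}, and the associated test is due to Graff\'eo et al.~\cite{Gr}.
Sasieni~\cite{Sa} treats proportional excess hazards semiparametrically in this case.
Under $\HC$, parametric estimation is developed in~\cite{ALF}.
The copula-graphic estimator~\cite{ZK,RW} and the recent method of Tedesco~\cite{Te} also allow dependence, but require the cause to be observed.

The closest work is that of Laverny, Graff\'eo and Giorgi~\cite{LGG}, where censoring is also independent of $\bm X$.
With $\Cop_j$ the partial derivatives of $\Cop$, they weight patients by the inverses of
\[
a_i(t)=\Cop_1\bigl(S_E(t),S_{P_i}(t)\bigr),\qquad c_i(t)=S_{O_i}(t)/S_E(t).
\]
This yields a process $\widetilde\Lambda_E$ and a statistic $\widetilde\chi$ for comparing $r$ groups.
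Their main result \cite[Proposition~2]{LGG} is that $\widetilde\chi$ converges under the null hypothesis to $\chi^2_{r-1}$, provided that all $a_i$ and $c_i$ exceed some $\epsilon>0$.
Outside $\HPi$ these weights involve $S_E$, so $\widetilde\chi$ cannot be computed.
They therefore propose plug-in versions $\widehat\Lambda_E$ and $\widehat\chi$, and state the analysis of the plug-in as an open problem.

Our main result, Theorem~\ref{thm:test}, gives the $\chi^2_{r-1}$ limit for a statistic that can be computed.
It replaces the individual bounds by positivity of an average of the $a_i$, and it allows covariate-dependent censoring.
Under regularity conditions, it also shows that the test is asymptotically optimal.
Along the way, Theorem~\ref{thm:finite} gives a confidence band and a conservative test that are valid for every $n$ and every copula.
Proposition~\ref{prop:plugin} answers the open problem for smooth copulas: the plug-in changes the limit law.

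Several tools are borrowed.
Our residual is the generalized Wilcoxon score of Peto and Peto~\cite{Pe} and Prentice~\cite{Pr}.
Recursive martingale estimating equations, and their analysis through Volterra equations, are familiar from transformation models~\cite{CJY,Da}.
Approaching efficiency through many moment conditions goes back to Chamberlain~\cite{Ch}, and regularizing their covariance to Carrasco and Florens~\cite{CF}.
For efficient tests with nuisance functions, see~\cite{CHS}.
The main new ingredient is a monotonicity argument showing that the errors of our recursion cannot accumulate.

Section~\ref{sec:main} states the results, Section~\ref{sec:ex} works out three examples, and Section~\ref{sec:disc} discusses limitations.

\section{Inference on net survival under $\HC$}\label{sec:main}

All proofs are in Appendix~\ref{apx:proofs}.
Let $N_i(t)=\Delta_i\I{T_i\le t}$, $Y_i(t)=\I{T_i\ge t}$ and $\Lambda_{O_i}=-\ln S_{O_i}$.
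Then $M_i=N_i-\int Y_i\,\dd\Lambda_{O_i}$ is a martingale, given the covariates.
Hazard rates are denoted by $\lambda$.
We write $\Pn f=n^{-1}\sum_i f_i$, and drop the patient index under $\Pn$ and $\E$.

\subsection{Estimation of the net survival}

For a candidate curve $f:[0,\infty)\to[0,1]$, define
\[
\rho_i(t;f)=\bigl(1+N_i(t-)\bigr)\,\Cop\bigl(f(T_i\wedge t),S_{P_i}(T_i\wedge t)\bigr)-1\in[-1,1].
\]
Since $S_{O_i}\,\dd\Lambda_{O_i}=-\dd S_{O_i}$, the true curve gives a centered process:
\begin{equation}\label{eq:rho}
\rho_i(t):=\rho_i(t;S_E)=\int_{(0,t)}S_{O_i}\,\dd M_i .
\end{equation}
We solve $\Pn\rho(t;f)=0$ forward in time, as nearly as possible.

\begin{definition}\label{def:est}
$\cS(t)$ is the smallest $s\in[0,1]$ minimizing
\[
\Bigl|\sum_{i:T_i\ge t}\Cop\bigl(s,S_{P_i}(t)\bigr)
+\sum_{i:T_i<t}(1+\Delta_i)\,\Cop\bigl(\cS(T_i),S_{P_i}(T_i)\bigr)-n\Bigr|.
\]
\end{definition}

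The values $\cS(T_i)$ are computed in increasing order of $T_i$, each from one monotone scalar equation.
No time mesh and no derivative of $\Cop$ is involved.
The next bound plays the role of the Dvoretzky--Kiefer--Wolfowitz inequality; see~\cite{BLM} for the Kaplan--Meier case.

\begin{theorem}[Finite-sample bound]\label{thm:finite}
For every copula $\Cop$, every $n$ and every $z>0$, with probability at least $1-2e^{-z^2/2}$ given the covariates, $S_E(t)$ belongs for all $t\ge0$ to the interval
\[
\Bigl\{s\in[0,1]:\ \sum_{i=1}^nY_i(t)\,
\bigl|\Cop(s,S_{P_i}(t))-\Cop(\cS(t),S_{P_i}(t))\bigr|\le 2z\sqrt n+1\Bigr\}.
\]
\end{theorem}

To compare $r$ groups, one may compute this band on each subsample with $z^2=2\ln(2r/\alpha)$, and reject when the $r$ intervals have no common point at some time.
By the union bound, this test has level at most $\alpha$ with no further assumption.

\subsection{Variance estimation}

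Fix a horizon $\tau<\infty$ and put $A(t)=\E[Y(t)a(t)]$.
We use the following condition.
\begin{itemize}
\item[(A)] $\Cop_1$ exists and is continuous on $(0,1)\times[0,1]$; $0<S_E<1$ on $(0,\tau]$; and $\inf_{[\eta,\tau]}A>0$ for every $\eta\in(0,\tau)$.
\end{itemize}
Individual $a_i$ and $c_i$ may vanish.
The first two requirements, which~\cite{LGG} does not state, serve to estimate the $a_i$.
For Frank, Clayton ($\theta>-1$), Gumbel and Gaussian copulas, (A) holds as soon as $S_E<1$ on $(0,\tau]$ and $\PP(T\ge\tau)>0$; see Appendix~\ref{apx:cop}.

For a measure $m$, let $\mathcal P_m(s,t)$ be the product integral of $1-\dd m$ over the open interval $(s,t)$.
Define a measure $\mu$ on $(0,\tau)$ and two processes on $(0,\tau]$ by
\begin{gather*}
\mu(\dd t)=\frac{\E[(1+\Delta)\,a(T);\,T\in\dd t]}{A(t)},\\
\zeta_i(t)=\int_{(0,t)}\mathcal P_\mu(s,t)\,S_{O_i}(s)\,\dd M_i(s),\qquad \psi_i=-\zeta_i/A .
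\end{gather*}
To estimate them, put $\check a_i=\Cop_1(\cS,S_{P_i})$, with $\check a_i=0$ where $\cS\in\{0,1\}$, and $\check A=\Pn[Y\check a]$.
Let $\check\mu$ be the discrete measure with atoms
\[
\check\mu\{t\}=1\wedge\frac{\Pn[(1+\Delta)\,\check a(t)\,\I{T=t}]}{\check A(t)}.
\]
Define $\check\zeta_i$ by the finite recursion
$\check\zeta_i(t)=\rho_i(t;\cS)-\sum_{s<t}\check\zeta_i(s)\check\mu\{s\}$,
and put $\check\psi_i=-\check\zeta_i/\check A$.
Ratios with a zero denominator are set to zero.

\begin{proposition}[Gaussian limit]\label{prop:clt}
Under (A), for each $\eta\in(0,\tau)$,
\[
\sqrt n\,(\cS-S_E)=\sqrt n\,\Pn\psi+o_P(1)\quad\text{uniformly on }[\eta,\tau],
\]
and this process converges weakly to a centered Gaussian process.
For each $t\in(0,\tau]$, its limiting variance $\E\psi(t)^2$ is consistently estimated by $\Pn\check\psi(t)^2$.
\end{proposition}

\subsection{Log-rank type test}

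The covariate space is now split into groups $1,\dots,r$, and $(H_0)$ states that they share the same $S_E$.
Let $\cS_g$ be the estimator computed on group $g$.
The objects $A_g,\psi_{g,i},\check\psi_{g,i}$ are obtained by inserting $\I{\bm X\in g}$ under every $\Pn$ and $\E$, and by setting $\psi_{g,i}=\check\psi_{g,i}=0$ outside the group.
Each $\check a_i$ uses the estimator of the patient's own group.
Our conditions are required in every group.

The statistic combines differences between the $\cS_g$ with residuals computed inside the groups.
The residuals are asymptotically centered whether or not $(H_0)$ holds, and serve to remove noise from the differences.

Take nested finite partitions $\mathcal B_0,\mathcal B_1,\dots$ of the covariate space that refine the groups and together generate the Borel sets.
At resolution $k\ge0$, let $t_j=j\tau2^{-k}$.
A \emph{cell} is a pair $c=([s,t),B)$, where $[s,t)=[t_j,t_{j+1})$ for some $1\le j<2^k$ and $B\in\mathcal B_k$.
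For a function $f$ of time, put
\begin{gather*}
Q_{c,i}(f)=\I{\bm X_i\in B}\bigl[Y_i(t)f(t)-Y_i(s)f(s)+(1+\Delta_i)\I{s\le T_i<t}f(T_i)\bigr],\\
\check L_c(f)=\frac1n\sum_{l=1}^nQ_{c,l}(\check a_lf).
\end{gather*}
We form a vector $\bm V$, and vectors $\check{\bm\xi}_i$ of estimated influences, with two kinds of coordinates.
\begin{itemize}
\item For $g<r$ and $1\le j\le2^k$, the coordinate of $\bm V$ is $\cS_g(t_j)-\cS_r(t_j)$.
That of $\check{\bm\xi}_i$ is $\check\psi_{g,i}(t_j)-\check\psi_{r,i}(t_j)$.
\item For a cell $c$ inside group $g$, the coordinate of $\bm V$ is $\Pn Q_c(\Cop(\cS_g,S_P))$.
That of $\check{\bm\xi}_i$ is $Q_{c,i}(\Cop(\cS_g,S_{P_i}))+\check L_c(\check\psi_{g,i})$.
\end{itemize}
Let $d$ be the number of coordinates.
Let $\check{\bm D}$ be the $d\times(r-1)$ matrix with entry $\cS_g(t_j)\ln\cS_g(t_j)$ in row $(g,j)$ and column $g$, and zeros elsewhere.

\begin{definition}[Test statistic]\label{def:test}
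With $\check{\bm\Sigma}=\Pn\check{\bm\xi}\check{\bm\xi}^{\top}$ and
$\check{\bm W}=(\check{\bm\Sigma}+d^{-2}\mathrm{Id})^{-1}\check{\bm D}$, set
\[
\bm Z=\check{\bm W}^{\top}\bm V,\qquad
\bm\Gamma=\check{\bm W}^{\top}\check{\bm\Sigma}\check{\bm W},\qquad
\check\chi=n\,\bm Z^{\top}\bm\Gamma^{-1}\bm Z ,
\]
and $\check\chi=0$ if $\bm\Gamma$ is singular.
\end{definition}

Optimality needs more regularity than validity.
We use the following condition, which implies (A).
\begin{itemize}
\item[(R)] For some $\epsilon>0$, on $(0,\tau]$, the hazard rates $\lambda_E$ and $\lambda_{P_i}$ exist and lie in $[\epsilon,1/\epsilon]$, and $a_i,c_i\ge\epsilon$.
Moreover $\PP(T\ge\tau)>0$, and $\Cop$ is twice continuously differentiable on $(0,1)^2$ with $u(1-u)(|\Cop_{11}|+|\Cop_{12}|)(u,v)$ bounded.
\end{itemize}
The bounds on $a_i,c_i$ are those of~\cite{LGG}.
The smoothness conditions in (A) and (R) are modeled on those of Segers~\cite{Se}.
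They allow the singularity that Gumbel and Gaussian copulas have at $(1,1)$, where every patient starts.

Let $\mathcal L$ be the space of Lipschitz functions on $[0,\tau]$ vanishing at $0$.
For $h\in\mathcal L$ and $\bm\beta\in\mathbb R^{r-1}$, with $\beta_r=0$, let $\PP^{(n)}_{\bm\beta,h}$ be the law of the sample, observed up to $\tau$, when group $g$ has cumulative excess hazard
\[
\Lambda_E+n^{-1/2}(h+\beta_g\Lambda_E).
\]
Thus $\bm\beta$ is a local proportional alternative and $h$ perturbs the common baseline.
With $p_i=a_i/c_i$, define the information matrix $\bm I$ by
\begin{equation}\label{eq:info}
\begin{gathered}
\mathcal I_g(h)=\E\Bigl[\I{\bm X\in g}\int_0^\tau Y\,\frac{\{(p\,h)'\}^2}{\lambda_O}\,\dd t\Bigr],\\
\bm\beta^{\top}\bm I\bm\beta=\inf_{h\in\mathcal L}\sum_{g=1}^r\mathcal I_g(h+\beta_g\Lambda_E).
\end{gathered}
\end{equation}

\begin{theorem}[Observable and optimal test]\label{thm:test}
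Let $r\ge2$.
\begin{enumerate}[(i)]
\item Under $(H_0)$ and (A), for every fixed $k$, $\check\chi$ converges in law to $\chi^2_{r-1}$.
\end{enumerate}
Suppose now that the null law satisfies (R), and let $k=k_n\to\infty$ with $\ln d=o(\ln n)$.
\begin{enumerate}[(i),start=2]
\item $\bm I$ is positive definite.
Under $\PP^{(n)}_{\bm\beta,h}$, $\check\chi$ converges in law to the noncentral $\chi^2_{r-1}(\bm\beta^{\top}\bm I\bm\beta)$.
In particular its null limit is $\chi^2_{r-1}$.
\item Let $\phi_n$ be any tests with $\limsup\E^{(n)}_{0,0}\phi_n\le\alpha$, and let $q_\alpha$ be the upper $\alpha$-quantile of $\chi^2_{r-1}$.
For every $b>0$,
\[
\inf_{h\in\mathcal L,\ \bm\beta^{\top}\bm I\bm\beta=b}\ \liminf_n\ \E^{(n)}_{\bm\beta,h}\phi_n
\le\PP\bigl(\chi^2_{r-1}(b)>q_\alpha\bigr).
\]
The test $\I{\check\chi>q_\alpha}$ attains this bound.
\item Let $r=2$, and consider tests with $\limsup\E^{(n)}_{0,h}\phi_n\le\alpha$ for all $h\in\mathcal L$.
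Among them, the one-sided normal test based on $\sqrt n\,Z/\sqrt\Gamma$ has the largest limiting power at every $(\beta,h)$ with $\beta>0$.
\end{enumerate}
\end{theorem}

The same residuals make the estimator efficient.
For $r=1$, where $\bm V$ contains only cells, put
\[
\cS^*(t)=\cS(t)-\Pn[\check\psi(t)\check{\bm\xi}^{\top}]\,(\check{\bm\Sigma}+d^{-2}\mathrm{Id})^{-1}\bm V .
\]

\begin{corollary}[Efficient estimation]\label{cor:eff}
Under (R), with $k_n$ as above and $t\in(0,\tau]$, $\sqrt n(\cS^*(t)-S_E(t))$ converges to a centered normal law with variance
\[
S_E(t)^2\sup\{h(t)^2:\ h\in\mathcal L,\ \mathcal I_1(h)\le1\}.
\]
This is the smallest asymptotic variance of a regular estimator based on follow-up to $\tau$, even when the law of $(\bm X,C)$ is known.
\end{corollary}

\subsection{The generalized Pohar Perme estimator}

We now turn to the plug-in procedures of~\cite{LGG}.
Let $b_i=\Cop_2(S_E,S_{P_i})S_{P_i}\lambda_{P_i}/S_E$.
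Their estimator and its proposed variance solve
\begin{equation}\label{eq:gpp}
\dd\widehat\Lambda_E=\frac1{\widehat Y}\sum_i\Bigl(\frac{\dd N_i}{\hat a_i}-\frac{Y_i\hat b_i\,\dd t}{\hat a_i\hat c_i}\Bigr),\qquad
\dd\widehat\sigma^2=\frac1{\widehat Y^2}\sum_i\frac{\dd N_i}{\hat a_i^2},\qquad
\widehat Y=\sum_i\frac{Y_i}{\hat c_i}.
\end{equation}
Here a hat on $a_i,b_i,c_i$ means that $S_E(t)$ is replaced by $1\wedge\exp\{-\widehat\Lambda_E(t-)\}$.
The truncation is needed because $\widehat\Lambda_E$ is negative before the first death.
The process $\widetilde\Lambda_E$ is given by the same formula with the true $a_i,b_i,c_i$.
For two groups fitted separately, their observable statistic is
\[
\widehat\chi=\frac{\bigl\{\int_0^\tau\widehat w\,\dd(\widehat\Lambda_{E,1}-\widehat\Lambda_{E,2})\bigr\}^2}
{\int_0^\tau\widehat w^2\,\dd(\widehat\sigma_1^2+\widehat\sigma_2^2)},\qquad
\widehat w=\frac{\widehat Y_1\widehat Y_2}{\widehat Y_1+\widehat Y_2}.
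\]
(We read $\widehat\sigma^2$ in \cite[Definition~2]{LGG} as the integrator, in agreement with the formula for $\widetilde\chi$.)
We assume the following.
\begin{itemize}
\item[(S)] The hazards and $a_i,c_i$ satisfy the bounds in (R).
Censoring is independent of $(\bm X,E,P)$, with $\PP(C\ge\tau)>0$.
The copula is twice continuously differentiable on $\{\Cop>0\}$, edges included.
\end{itemize}
Put
\[
y(t)=\PP(C\ge t)S_E(t),\qquad
\nu(\dd t)=\frac{\E[a(t)^{-2}\dd N(t)]}{y(t)^2},\qquad
\varphi(t)=\exp\E\ln\frac{a(t)}{c(t)} .
\]
Let $\nu_g,\varphi_g$ be the same objects computed conditionally on group $g$, which has probability $\pi_g>0$.

\begin{proposition}[Effect of the plug-in]\label{prop:plugin}
Under (S), with probability tending to one, \eqref{eq:gpp} has a unique solution on $[0,\tau]$.
\begin{enumerate}[(i)]
\item Uniformly on $[0,\tau]$,
\[
\widehat\Lambda_E(t)-\Lambda_E(t)=\int_0^t\frac{\varphi(s)}{\varphi(t)}\,\dd(\widetilde\Lambda_E-\Lambda_E)(s)+o_P(n^{-1/2}).
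\]
Hence $\sqrt n(\widehat\Lambda_E-\Lambda_E)$ has a centered Gaussian limit with variance $\varphi(t)^{-2}\int_0^t\varphi^2\dd\nu$, whereas $n\widehat\sigma^2(t)\to\nu[0,t]$ in probability.
\item $\sup_{[0,\tau]}|\widehat\Lambda_E-\widetilde\Lambda_E|=o_P(n^{-1/2})$ if and only if $\varphi\equiv1$.
Among copulas of class $C^2$ on $(0,1]^2$ with $\Cop_1>0$, only $\Pi$ has this property for all margins.
\item Under $(H_0)$ with $r=2$, $\widehat\chi$ converges in law to $\kappa\chi_1^2$, where
\[
\kappa=\frac{\sum_g\pi_g^{-1}\int_0^\tau\bar y_g^2\,\dd\nu_g}{\sum_g\pi_g^{-1}\int_0^\tau y^2\,\dd\nu_g},\qquad
\bar y_g(s)=y(s)+\varphi_g(s)\int_s^\tau y\,\dd(1/\varphi_g).
\]
\end{enumerate}
\end{proposition}

The factor $\varphi(s)/\varphi(t)$ is the counterpart of the product integral that appears in transformation models \cite[Proposition~2.1]{Da}.

\section{Examples}\label{sec:ex}

\paragraph{Level of the plug-in test}
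Take a Clayton copula with $\theta>0$, no censoring, $\lambda_P=1$ for everyone, and a constant $\lambda_E=\lambda\le1$.
Then
\[
1/\varphi(t)=1+e^{\theta(1-\lambda)t}-e^{-\theta\lambda t}
\]
is increasing.
So $\widehat\sigma^2$ is too small in the limit, and $\kappa>1$.
This is the direction of the discrepancy found by bootstrap in \cite[Section~4]{LGG}.
As $\lambda\to0$, $\bar y_g(s)$ tends to $e^{\theta(\tau-s)}$ and the density of $\nu$ tends to $e^{(1+2\theta)t}$.
Therefore
\[
\kappa\longrightarrow\frac{(1+2\theta)\,e^{2\theta\tau}(e^\tau-1)}{e^{(1+2\theta)\tau}-1},
\]
which tends to $1+2\theta$ as $\tau\to\infty$.
For $\theta=6/7$, that is a Kendall's tau of $0.3$, the asymptotic level of a nominal $5\%$ test can thus exceed $23\%$.
Letting $\theta$ grow, it can be arbitrarily close to one, although the copula is correctly specified.
The distortion need not be large, as the simulations of~\cite{LGG} show.

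\paragraph{Vanishing weights}
For a Clayton copula with $-1/2\le\theta<0$, we have $a_i=(S_{O_i}/S_E)^{1+\theta}$, and $S_{O_i}$ can reach zero in finite time.
Suppose that this happens before $\tau$ for a positive fraction of patients, with censoring as in (S).
Then $\E\int_0^\tau a^{-2}\dd N$ is at least a positive multiple of $\int_0^1s^{-2-2\theta}\dd s=\infty$.
The variance underlying $\widetilde\chi$ is infinite, while Theorem~\ref{thm:test}(i) still applies.
One design of~\cite{LGG} has $\theta=-6/13$, $\lambda_E=1/5$ and $\tau=15$.
There, $S_{O_i}(\tau)=0$ whenever $S_{P_i}(\tau)\le0.53$.

\paragraph{Gain in power}
Under $\HPi$ and (S), take two groups with the same distribution of life tables.
Here $p_i=1$, and~\eqref{eq:info} gives $I=\pi_1\pi_2\int_0^\tau\lambda_E^2\,\E[Y/\lambda_O]\,\dd t$.
This corresponds to the known weights $\lambda_E/\lambda_O$ for proportional excess hazards~\cite{Sa}.
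By Le Cam's third lemma, the noncentrality of $\widetilde\chi=\widehat\chi$ is
\[
\beta^2\pi_1\pi_2\Bigl(\int_0^\tau y\lambda_E\,\dd t\Bigr)^2\Big/\ \E\int_0^\tau S_P^{-2}\,\dd N .
\]
Let $\lambda_E=1$, and give half of the patients $\lambda_P=1$ and the others $\lambda_P=L$.
As $L\to\infty$ this noncentrality tends to zero, while $I$ stays bounded below.
The relative efficiency of $\check\chi$ with respect to $\widetilde\chi$ is therefore unbounded.

\section{Discussion}\label{sec:disc}

For a given copula, net survival curves can be compared by an observable test with the correct asymptotic level.
Under (R), this test uses all the information in the follow-up period.

The results have limits.
As in~\cite{LGG}, the copula must be correct, and the law of $E$ must be the same for all patients of a group.
Under $\HPi$ the Pohar Perme estimator remains meaningful without the second assumption, and we make no such claim for $\cS$ or $\cS^*$.
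Optimality is not proved when weights vanish.
Finally, we have run no simulations, and the best choice of $k$ for a given sample size remains to be studied.

\appendix
\section{Proofs and auxiliary lemmas}\label{apx:proofs}

We abbreviate $u=S_E$, $v_i=S_{P_i}$, $S_i=S_{O_i}$ and $\delta=\cS-u$.
The letter $K$ denotes constants that do not depend on $n$.
Sections~\ref{apx:finite} and~\ref{apx:lin} are written for one group.
Inserting the factor $\I{\bm X\in g}$ throughout gives the same expansions in each group.

\subsection{The finite-sample bound}\label{apx:finite}

Define
\begin{align*}
e_i(t)&=\Cop(\cS(t),v_i(t))-S_i(t), & \bar e(t)&=\Pn[Y(t)e(t)],\\
F(t)&=\Pn[(1+\Delta)e(T)\I{T<t}], & \rho^*(t)&=\sup_{s\le t}|\Pn\rho(s)|.
\end{align*}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
The function $G_t(s)=\Pn[Y(t)\{\Cop(s,v(t))-S(t)\}]$ is continuous and nondecreasing, and vanishes at $u(t)$.
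By definition, $\cS(t)$ minimizes $|G_t(s)+F(t)+\Pn\rho(t)|$.
Hence
\begin{equation}\label{eq:between}
\bar e(t)=G_t(\cS(t))\ \text{ lies between }0\text{ and }-F(t)-\Pn\rho(t).
\end{equation}
For fixed $t$, all the $e_i(t)$ have weakly the sign of $\delta(t)$, and $|e_i(t)|\le1$.
Almost surely no two deaths coincide.
So the jump $F(t+)-F(t)$ has weakly the sign of $\bar e(t)$, vanishes if $\bar e(t)=0$, and has size at most $|\bar e(t)|+1/n$.

If $\bar e(t)>0$, then~\eqref{eq:between} gives
\[
F(t)\le F(t+)\le-\Pn\rho(t)+1/n.
\]
If $\bar e(t)<0$, it gives $-\Pn\rho(t)-1/n\le F(t+)\le F(t)$.
The step function $F$ starts at zero.
Induction over its jumps, followed by~\eqref{eq:between}, yields
\begin{equation}\label{eq:det}
|F(t)|\le\rho^*(t)+1/n,\qquad
\Pn[Y(t)|e(t)|]=|\bar e(t)|\le2\rho^*(t)+1/n .
\end{equation}
Given the covariates, the $\rho_i$ are by~\eqref{eq:rho} the left limits of independent centered martingales with values in $[-1,1]$.
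Doob's inequality for $\exp(\pm z\sqrt n\,\Pn\rho)$ and Hoeffding's lemma give
$\PP(\rho^*(\infty)>z/\sqrt n)\le2e^{-z^2/2}$.
\end{proof}

Doob's $L^2$ inequality also gives
\begin{equation}\label{eq:doob}
\E\rho^*(t)^2\le4\,\PP(O\le t)/n .
\end{equation}

\subsection{Linearization}\label{apx:lin}

\begin{lemma}\label{lem:volterra}
Let $m$ be a finite nonnegative measure on $[\eta,\tau)$ with atoms at most $1$, and let $f$ be bounded and measurable.
The equation $z(t)+\int_{[\eta,t)}z\,\dd m=f(t)$ has the unique bounded solution
\[
z(t)=f(t)-\int_{[\eta,t)}f(s)\,\mathcal P_m(s,t)\,m(\dd s),
\]
and $|z(t)-f(t)|\le\sup_{[\eta,t)}|f|$.
\end{lemma}
\begin{proof}
The formula is the standard solution of a Volterra equation \cite[Section~II.6]{ABGK}.
The measure $\mathcal P_m(s,t)m(\dd s)$ is nonnegative, with mass $1-\prod_{[\eta,t)}(1-\dd m)\le1$.
\end{proof}

Assume (A).
Deaths have no atoms and $a_i$ is continuous on $(0,\tau]$, so $\mu\{t\}=1-A(t+)/A(t)<1$.
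Since $\mu$ is finite away from $0$, we get $0<\mathcal P_\mu(s,t)\le1$ for $0<s<t\le\tau$.
Thus $\zeta_i(t)$, like $\rho_i(t)$, is the difference of a term in $[0,N_i(t)]$ and a term in $[0,1-S_i(t)]$.
In particular $|\zeta_i|\le1$.

The identity $\mathcal P_\mu(s,t)=1-\int_{(s,t)}\mathcal P_\mu(s,t')\mu(\dd t')$ and Fubini's theorem give, for $0<\eta\le t$,
\begin{equation}\label{eq:zeta}
\zeta_i(t)+\int_{[\eta,t)}\zeta_i\,\dd\mu=\rho_i(t)+\zeta_i(\eta)-\rho_i(\eta).
\end{equation}
Apply Lemma~\ref{lem:volterra} and let $\eta\to0$ to obtain
\begin{equation}\label{eq:zetamap}
\zeta_i(t)=\rho_i(t)-\int_{(0,t)}\rho_i(s)\mathcal P_\mu(s,t)\mu(\dd s),
\qquad\text{so}\qquad|\Pn\zeta(t)|\le2\rho^*(t).
\end{equation}

For $\eta\in(0,\tau)$, let $\epsilon_\eta=\inf_{[\eta,\tau]}A$.
Let $\omega_\eta$ be a concave modulus of continuity of $\Cop_1$, for the $\ell^1$ distance, on
$[u(\tau)/2,(1+u(\eta))/2]\times[0,1]$, with $\omega_\eta(x)\ge x$.
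Choose $\eta_n\to0$ so slowly that $n^{-1/3}=o(1-u(\eta_n))$ and
\[
R_n:=\PP(O\le\eta_n)^{1/2}+\epsilon_{\eta_n}^{-2}\,\omega_{\eta_n}(n^{-1/3})\longrightarrow0 .
\]
Under (R), $\epsilon_\eta$ is bounded below, $\PP(O\le\eta)\le K\eta$, and one may take $\omega_\eta(x)=Kx/\eta$.
In that case we choose $\eta_n=n^{-2/9}$, which gives $R_n=O(n^{-1/9})$.

\begin{lemma}\label{lem:lin}
Assume (A), and let $\|\cdot\|$ be the supremum over $[\eta_n,\tau]$.
\begin{enumerate}[(i)]
\item With probability tending to one, $|e_i-a_i\delta|\le R_n|\delta|$ on $[\eta_n,\tau]$ for all $i$.
\item $\|A\delta+\Pn\zeta\|=O_P(R_nn^{-1/2})$.
\item $\max_i\|\check a_i-a_i\|+\|\check A-A\|+\Pn\|\check\zeta-\zeta\|=O_P(R_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\eta=\eta_n$, $\varepsilon=\epsilon_{\eta_n}\le1$ and $\omega=\omega_{\eta_n}(n^{-1/3})$.
Then $n^{-1/3}\le\omega=o(\varepsilon^2)$.

\emph{Step 1: uniform approximations.}
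Put $A_n=\Pn[Ya]$.
Let $\mu_n$ be the measure on $[\eta,\tau)$ that puts mass $(1+\Delta_i)a_i(T_i)/(nA(T_i))$ at each $T_i$ in this interval.
Choose a grid $\eta=s_0<s_1<\dots$ ending at $\tau$, with $O(n^{1/3})$ points, such that the measure $-\dd u-\dd\E v+\PP(T\in\cdot)$ gives mass at most $n^{-1/3}$ to each $(s_j,s_{j+1})$.
For $t\in(s_j,s_{j+1}]$, the difference between $Y_ia_i$ at $t$ and at $s_{j+1}$ is at most
\[
\I{s_j<T_i<s_{j+1}}+1\wedge\omega_\eta\bigl(u(s_j)-u(s_{j+1})+v_i(s_j)-v_i(s_{j+1})\bigr).
\]
By Jensen's inequality this bound has mean at most $2\omega$.
By summing variances, the maximum of $O(n^{1/3})$ centered means of bounded variables is $O_P(n^{-1/3})$.
Consequently
\begin{equation}\label{eq:grid}
\begin{gathered}
\|A_n-A\|=O_P(\omega),\\
\max_j(\mu_n+\mu)(s_j,s_{j+1})+\sup_t|(\mu_n-\mu)[\eta,t)|=O_P(n^{-1/3}/\varepsilon).
\end{gathered}
\end{equation}
Moreover, since deaths are not tied,
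\[
A(t)\mu_n\{t\}\le A_n(t)-A_n(t+)+1/n\le A(t)-\varepsilon+2\|A_n-A\|+1/n.
\]
So all atoms of $\mu_n$ are at most $1$, with probability tending to one.

\emph{Step 2: localization.}
For $t\in[\eta,\tau]$ and $|s-u(t)|\le n^{-1/3}$, the mean value theorem gives
\begin{equation}\label{eq:mvt}
|\Cop(s,v_i(t))-S_i(t)-a_i(t)(s-u(t))|\le\omega\,|s-u(t)|.
\end{equation}
By~\eqref{eq:grid}, with probability tending to one, $|G_t(s)|\ge\varepsilon|s-u(t)|/2$ for all these $s$ and $t$.
On the other hand, $\|F+\Pn\rho\|=O_P(n^{-1/2})=o_P(\varepsilon n^{-1/3})$ by~\eqref{eq:det}.
Since $G_t$ is continuous and monotone, it follows that, with probability tending to one,
\[
\bar e+F+\Pn\rho=0\ \text{ on }[\eta,\tau],\qquad
\|\delta\|\le2\|\bar e\|/\varepsilon\le n^{-1/3}.
\]
Now~\eqref{eq:mvt} proves (i).
We also get $\|\check a_i-a_i\|\le\omega$ for all $i$, and $\|\check A-A\|=O_P(\omega)$.
Multiplying~\eqref{eq:mvt} by $Y_i$ and averaging gives the first bound below, and the second follows from it and~\eqref{eq:mvt}:
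\begin{equation}\label{eq:shares}
\|\bar e-A\delta\|=O_P\Bigl(\frac{\omega}{\varepsilon\sqrt n}\Bigr),\qquad
\max_i\Bigl\|e_i-\frac{a_i\bar e}{A}\Bigr\|=O_P\Bigl(\frac{\omega}{\varepsilon^2\sqrt n}\Bigr).
\end{equation}

\emph{Step 3: proof of (ii).}
Let $U(t)=\int_{[\eta,t)}\Pn\zeta\,\dd(\mu_n-\mu)$.
For fixed $t$, this is a V-statistic of order two with kernel bounded by $4/\varepsilon$.
The kernel is centered in each argument, because $\E\zeta(s)=0$ and $\E\mu_n=\mu$.
Hence $\E U(t)^2\le K/(n\varepsilon)^2$.
For $t\in(s_j,s_{j+1}]$,
\[
|U(t)-U(s_{j+1})|\le\|\Pn\zeta\|\,(\mu_n+\mu)(s_j,s_{j+1}).
\]
Summing the second moments over the grid and using~\eqref{eq:grid}, we find $\|U\|=O_P(n^{-5/6}/\varepsilon)$.

Insert~\eqref{eq:shares} into $F(t)-F(\eta)$.
The equation $\bar e+F+\Pn\rho=0$ becomes
\[
\bar e(t)+\int_{[\eta,t)}\bar e\,\dd\mu_n=-\Pn\rho(t)-F(\eta)+O_P(R_nn^{-1/2}),
\]
uniformly in $t$.
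Add the average of~\eqref{eq:zeta}.
Then $z=\bar e+\Pn\zeta$ satisfies
\[
z(t)+\int_{[\eta,t)}z\,\dd\mu_n=\Pn\zeta(\eta)-\Pn\rho(\eta)-F(\eta)+U(t)+O_P(R_nn^{-1/2}).
\]
By~\eqref{eq:det}, \eqref{eq:doob} and~\eqref{eq:zetamap}, the whole right side is $O_P(R_nn^{-1/2})$.
Lemma~\ref{lem:volterra} gives the same bound for $\|z\|$, and~\eqref{eq:shares} yields (ii).

\emph{Step 4: the last term of (iii).}
Because $\Cop(s,v)\le s$, we have for $t\le\eta$
\[
\Pn Y(\tau)\,(1-\cS(t))\le\Pn(1-S(\eta))+|\bar e(t)|.
\]
Thus $\sup_{[0,\eta]}(1-\cS)=O_P(R_n)$.
Because $\Cop(s,v)\ge s+v-1$, the quantities $|\rho_i(t;\cS)|$, $|\rho_i(t)|$ and $|\zeta_i(t)|$ are bounded for $t\le\eta$ by
\[
m_i=N_i(\eta)+1-S_i(\eta)+\sup_{[0,\eta]}(1-\cS),
\qquad\text{and}\qquad\Pn m=O_P(R_n).
\]
By~\eqref{eq:zeta} and the definition of $\check\zeta_i$, the difference $\check\zeta_i-\zeta_i$ solves the equation of Lemma~\ref{lem:volterra} with measure $\check\mu$ and right side
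\[
\{\rho_i(t;\cS)-\rho_i(t)\}-\int_{(0,\eta)}\check\zeta_i\,\dd\check\mu
-\{\zeta_i(\eta)-\rho_i(\eta)\}-\int_{[\eta,t)}\zeta_i\,\dd(\check\mu-\mu).
\]
In absolute value, the first term is at most $2\|\delta\|+2m_i$.
The second is at most $m_i$, by Lemma~\ref{lem:volterra} applied from time $0$.
The third is at most $2m_i$.

For the fourth, Step~2 shows that $\check\mu-\mu_n$ has total variation $O_P(\omega/\varepsilon^2)$ on $[\eta,\tau)$.
Truncation at $1$ can only reduce this variation, since the atoms of $\mu_n$ are at most $1$.
By~\eqref{eq:zeta}, $\zeta_i$ has total variation at most $4/\varepsilon$ on $[\eta,\tau]$.
Integration by parts and~\eqref{eq:grid} then bound $\int\zeta_i\,\dd(\mu_n-\mu)$ by $O_P(n^{-1/3}/\varepsilon^2)$, uniformly in $i$ and $t$.
Lemma~\ref{lem:volterra} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
On a fixed interval $[\eta,\tau]$, $A$ is bounded below, so Lemma~\ref{lem:lin}(ii) gives the expansion.
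The process $\rho_i$ is a difference of two nondecreasing processes with values in $[0,1]$.
Such monotone families have polynomial bracketing numbers, so $\sqrt n\,\Pn\rho$ has a Gaussian weak limit \cite[Theorem~19.5]{vdV}.
By~\eqref{eq:zetamap}, $\Pn\psi$ is a bounded linear image of $\Pn\rho$.
Consistency of the variance follows from Lemma~\ref{lem:lin}(iii), since $|\zeta_i|\le1$ and, by Lemma~\ref{lem:volterra}, $|\check\zeta_i|\le2$.
\end{proof}

\subsection{The test}

Work under $(H_0)$, and put $L_c(f)=\E Q_c(af)$ for deterministic $f$.
Let $\bm\xi_i$ have coordinates
\[
\psi_{g,i}(t_j)-\psi_{r,i}(t_j)\qquad\text{and}\qquad Q_{c,i}(S_i)+L_c(\psi_{g,i}).
\]
For $c=([s,t),B)$, the definitions give
\begin{equation}\label{eq:Q}
Q_{c,i}(\Cop(f,v_i))=\I{\bm X_i\in B}\{\rho_i(t;f)-\rho_i(s;f)\},
\end{equation}
so $\bm\xi_i$ is centered.
Let $\bm\Sigma=\E\bm\xi\bm\xi^{\top}$.
Let $\bm D$ be $\check{\bm D}$ with $u$ in place of $\cS_g$, and let $\bm W=(\bm\Sigma+d^{-2}\mathrm{Id})^{-1}\bm D$.

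\begin{lemma}\label{lem:stat}
Assume either (A) with $k$ fixed, or (R) with $\ln d=o(\ln n)$.
Then
\[
\sqrt n\,\bm Z=\sqrt n\,\Pn\bm W^{\top}\bm\xi+o_P(1),\qquad
\bm\Gamma=\bm W^{\top}\bm\Sigma\bm W+o_P(1).
\]
\end{lemma}
\begin{proof}
In both cases $t_1\ge\eta_n$ for large $n$, and the $A_g$ are bounded below on $[t_1,\tau]$ uniformly in $n$.
So all entries of $\bm\xi_i,\check{\bm\xi}_i,\bm D,\check{\bm D}$ are bounded by one constant, with probability tending to one.
Also $|Q_{c,i}(f)|\le3\sup_{[t_1,\tau]}|f|$.

By Lemma~\ref{lem:lin}, uniformly over cells,
\[
V_c=\Pn Q_c(S)+\frac1{n^2}\sum_{i,l}Q_{c,l}(a_l\psi_{g,i})+O_P(R_nn^{-1/2}).
\]
The kernel $Q_{c,l}(a_l\psi_{g,i})-L_c(\psi_{g,i})$ is bounded and centered in each argument.
Its average over $(i,l)$ therefore has second moment at most $K/n^2$.
For fixed $i$, its average over $l$ has second moment at most $K/n$.
Sum these bounds over the coordinates and use Lemma~\ref{lem:lin} again:
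\[
\sqrt n\,|\bm V-\Pn\bm\xi|=O_P(\sqrt d\,R_n),\qquad
\Pn|\check{\bm\xi}-\bm\xi|=O_P(\sqrt d\,R_n).
\]
In operator norm, it follows that $|\check{\bm\Sigma}-\bm\Sigma|=O_P(dR_n)$.
Likewise $|\check{\bm D}-\bm D|=O_P(\sqrt d\,R_n)$ and $\sqrt n\,|\Pn\bm\xi|=O_P(\sqrt d)$.

Both regularized inverses have norm at most $d^2$.
Thus $|\bm W|+|\check{\bm W}|=O_P(d^{5/2})$, and the resolvent identity gives $|\check{\bm W}-\bm W|=O_P(d^{11/2}R_n)$.
Both errors in the statement are therefore $O_P(d^9R_n)$.
This tends to zero in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}(i)]
By Lemma~\ref{lem:stat} and the central limit theorem, it suffices to show that $\bm W^{\top}\bm\Sigma\bm W$ is nonsingular.
Since $\bm\Sigma$ commutes with its regularized inverse, it is enough that $\bm\Sigma\bm D\bm\beta\ne0$ for $\bm\beta\ne0$.
Equivalently, $(\bm D\bm\beta)^{\top}\bm\xi$ must not vanish almost surely.

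Choose $g<r$ with $\beta_g\ne0$.
On $\{\bm X\in g\}$, this variable equals
\[
\beta_g\int_{(0,\tau)}\Bigl\{\sum_{j:t_j>s}\frac{u(t_j)\Lambda_E(t_j)}{A_g(t_j)}\,\mathcal P_{\mu_g}(s,t_j)\Bigr\}S(s)\,\dd M(s).
\]
The integrand is almost surely positive at a death time.
A death is observed before $\tau$ in group $g$ with positive probability, because $\PP(C\ge\tau,\bm X\in g)>0$ and $S_i(\tau)\le u(\tau)<1$.
Hence the variance is positive.
\end{proof}

Assume (R) for the rest of this subsection.
We first compute the scores.
Let $H(x,x')=-\ln\Cop(e^{-x},e^{-x'})$.
With derivatives evaluated at $(\Lambda_E,-\ln v_i)$,
\begin{equation}\label{eq:H}
p_i=H_1,\qquad\lambda_{O_i}=H_1\lambda_E+H_2\lambda_{P_i},\qquad
p_i'=H_{11}\lambda_E+H_{12}\lambda_{P_i}.
\end{equation}
By (R), $p_i$ and $\lambda_{O_i}$ are bounded above and away from zero, and $|H_{11}|+|H_{12}|\le K/t$.

Replace $\Lambda_E$ by $\Lambda_E+\vartheta h$, with $h\in\mathcal L$ and $\vartheta$ small.
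The bound on the second derivatives persists, and $|h(t)|\le Kt$.
So the overall hazard is continuously differentiable in $\vartheta$, with uniformly bounded derivative, equal to $(p_ih)'$ at $\vartheta=0$.
The likelihood ratio of one patient on $[0,\tau]$ is
\[
\exp\Bigl\{\int_0^\tau\ln(\lambda_O^\vartheta/\lambda_O)\,\dd N-\int_0^\tau Y(\lambda_O^\vartheta-\lambda_O)\,\dd t\Bigr\}.
\]
Its logarithm has a bounded continuous derivative in $\vartheta$.
By dominated convergence, the path is differentiable in quadratic mean, with score
\[
\sigma(h)=\int_0^\tau\frac{(p\,h)'}{\lambda_O}\,\dd M .
\]
The same argument covers finitely many directions, and directions that differ between groups.

Let $\mathcal M$ be the Hilbert space of variables $\int_0^\tau w(t,\bm X)\,\dd M(t)$, with squared norm $\E\int_0^\tau Yw^2\lambda_O\,\dd t$.
Let $\mathcal T$ be the closure of $\{\sigma(h):h\in\mathcal L\}$, and $\mathcal T^\perp$ its orthogonal complement in $\mathcal M$.
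The coordinates of $\bm\xi$ belong to $\mathcal M$.

\begin{lemma}\label{lem:span}
For $h\in\mathcal L$, $t\in(0,\tau]$, every group $g$ and every cell $c$,
\begin{equation}\label{eq:cov}
\E[\psi_g(t)\sigma(h)]=-u(t)h(t),\qquad\E[\xi_c\,\sigma(h)]=0 .
\end{equation}
The coordinates of $\bm\xi$, over all resolutions, span a dense subspace of $\mathcal T^\perp$.
\end{lemma}

\begin{proof}
\emph{The identities.}
Put $q=-uh$.
For a Borel set $B$, differentiate the identity $\E_\vartheta[\I{\bm X\in B}\rho(t;ue^{-\vartheta h})]=0$ at $\vartheta=0$.
This is legitimate because $\rho$ is bounded and Lipschitz in $\vartheta$.
We obtain
\[
\E[\I{\bm X\in B}\rho(t)\sigma(h)]=-\E[\I{\bm X\in B}(1+N(t-))\,(aq)(T\wedge t)].
\]
By~\eqref{eq:Q}, this gives $\E[Q_c(S)\sigma(h)]=-L_c(q)$.
For $B=g$, the right side equals $-A_g(t)q(t)-\int_{(0,t)}A_gq\,\dd\mu_g$.
Together with~\eqref{eq:zeta}, this shows that $z(t)=\E[\zeta_g(t)\sigma(h)]+A_g(t)q(t)$ satisfies
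\[
z(t)+\int_{[\eta,t)}z\,\dd\mu_g=z(\eta).
\]
As $z(\eta)\to0$ when $\eta\to0$, Lemma~\ref{lem:volterra} forces $z=0$.
This is the first identity in~\eqref{eq:cov}.
The second follows, since $\E[\xi_c\sigma(h)]=-L_c(q)+L_c(q)$.
In particular, all coordinates of $\bm\xi$ lie in $\mathcal T^\perp$.

\emph{Density.}
Let $\Theta=\int_0^\tau w\,\dd M\in\mathcal M$ be orthogonal to all coordinates at all resolutions.
We show that $\Theta\in\mathcal T$.
The functions $\E[\psi_g(t)\Theta]$, $g=1,\dots,r$, are bounded and left-continuous, and they agree at the grid points.
So they are one function, which we now call $q$.
Since $\E\zeta_g(t)^2\le Kt$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:small}
q(t)^2\le Kt\ \E\int_0^tYw^2\lambda_O\,\dd s=o(t)\qquad(t\to0).
\end{equation}
Orthogonality to the cells reads $\E[Q_c(S)\Theta]+L_c(q)=0$.
Use a subscript $x$ for conditioning on $\bm X=x$.
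Put $y_x(t)=\PP(T\ge t\mid\bm X=x)$ and $f_x=a_xq$.
The partitions generate the Borel sets, so for almost every $x$,
\begin{multline}\label{eq:cond}
(y_xf_x)(t)-(y_xf_x)(s)+\int_{[s,t)}f_x(t')\,\PP(T\in\dd t'\mid x)\\
+\int_s^ty_x\,(f_x+S_xw)\,\lambda_{O_x}\,\dd t'=0.
\end{multline}
This holds first at grid points, and then for all $0<s<t\le\tau$ by left-continuity.

Fix $s$.
On any interval where $y_x$ is bounded below, \eqref{eq:cond} is a Volterra equation, and it has a unique bounded solution with the given value $f_x(s)$.
Integration by parts shows that
\[
t\longmapsto S_x(t)\Bigl\{\frac{f_x(s)}{S_x(s)}-\int_s^tw\,\lambda_{O_x}\,\dd t'\Bigr\}
\]
is a solution.
Put $h=-q/u$, so that $p_xh=-f_x/S_x$.
We have shown that $p_xh$ is locally absolutely continuous on $\{t\in(0,\tau]:y_x(t)>0\}$, with
\[
(p_xh)'=w\,\lambda_{O_x}.
\]
Take one $x$ for which $y_x(\tau)>0$ and $w(\cdot,x)$ is square integrable.
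Since $p_x$ is bounded below and Lipschitz on each $[\eta,\tau]$, $h$ belongs to the Sobolev space $H^1[\eta,\tau]$ for every $\eta>0$.

It remains to approximate $h$ by elements of $\mathcal L$.
Let $\ell_\eta$ equal $0$ on $[0,\eta]$ and $1$ on $[2\eta,\tau]$, and be linear in between.
Then
\[
\frac{(p\,\ell_\eta h)'}{\lambda_O}-w=(\ell_\eta-1)w+\frac{p\,h\,\ell_\eta'}{\lambda_O}.
\]
The first term tends to zero in norm as $\eta\to0$.
The second has squared norm at most $K\eta^{-2}\int_\eta^{2\eta}h^2\,\dd t$, which tends to zero by~\eqref{eq:small}.
Finally, $\ell_\eta h$ is an $H^1$ limit of Lipschitz functions vanishing on $[0,\eta]$.
Their scores converge, because $p_x$ and $p_x'$ are bounded on $[\eta,\tau]$ uniformly in $x$.
Hence $\Theta\in\mathcal T$.
\end{proof}

\begin{lemma}\label{lem:ridge}
Let $\Theta\in\mathcal M$ have projection $\Theta^\perp$ on $\mathcal T^\perp$.
As $k\to\infty$,
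\[
\E[\Theta\bm\xi^{\top}](\bm\Sigma+d^{-2}\mathrm{Id})^{-1}\bm\xi\longrightarrow\Theta^\perp\quad\text{in }L^2 .
\]
\end{lemma}
\begin{proof}
Since $\E[\Theta\bm\xi]=\E[\Theta^\perp\bm\xi]$, the coefficient vector minimizes
\[
\E(\Theta^\perp-\bm w^{\top}\bm\xi)^2+d^{-2}|\bm w|^2.
\]
A contrast at one resolution is also a contrast at every finer resolution.
A cell coordinate is the sum of the coordinates of its subcells.
So any fixed linear combination of coordinates can be written, for all large $k$, as $\bm w^{\top}\bm\xi$ with $|\bm w|^2=O(d)$.
Such combinations are dense in $\mathcal T^\perp$ by Lemma~\ref{lem:span}.
The minimum therefore tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}(ii)--(iv)]
For $g<r$, let $\sigma_g=\I{\bm X\in g}\sigma(\Lambda_E)$, and let $\sigma_g^*$ be its projection on $\mathcal T^\perp$.
Formula~\eqref{eq:info} says that $\bm I=\E\bm\sigma^*\bm\sigma^{*\top}$.
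By~\eqref{eq:cov},
\[
\bm D=\E\bm\xi\bm\sigma^{\top}=\E\bm\xi\bm\sigma^{*\top}.
\]
As $\bm D$ has rank $r-1$, the matrix $\bm I$ is positive definite.
Lemmas~\ref{lem:stat} and~\ref{lem:ridge} give, under the null law,
\[
\sqrt n\,\bm Z=\sqrt n\,\Pn\bm\sigma^*+o_P(1),\qquad\bm\Gamma=\bm I+o_P(1).
\]
The sequence $\PP^{(n)}_{\bm\beta,h}$ is contiguous to the null law, with score $\sigma(h)+\bm\beta^{\top}\bm\sigma$.
By local asymptotic normality and Le Cam's third lemma \cite[Theorem~7.2 and Example~6.7]{vdV}, $\sqrt n\,\bm Z$ converges under it to $\mathcal N(\bm I\bm\beta,\bm I)$.
This proves (ii).

For $\gamma>0$, choose $h_g\in\mathcal L$ such that $\sigma_g+\sigma(h_g)$ is within $\gamma$ of $\sigma_g^*$ in $L^2$.
The submodel in which $h=\sum_g\beta_gh_g$ is locally asymptotically normal, and its information $\bm I_\gamma$ tends to $\bm I$ as $\gamma\to0$.
Pass to a subsequence along which $\phi_n$ and the normalized score converge jointly in law under the null.
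By Le Cam's third lemma, the power functions converge along it to that of a level-$\alpha$ test of $\bm\beta=0$ based on one observation from $\mathcal N(\bm I_\gamma^{1/2}\bm\beta,\mathrm{Id})$; see \cite[Theorem~15.1]{vdV}.

Replacing $\bm I_\gamma$ by $\bm I$ leaves the level unchanged.
It changes the power on $\{\bm\beta^{\top}\bm I\bm\beta=b\}$ by an amount that tends to zero with $\gamma$, uniformly over tests.
For a Gaussian mean with identity covariance, the chi-square test maximizes the minimum power over each centered sphere \cite[Chapter~8]{LR}.
Letting $\gamma\to0$ proves the bound in (iii), and (ii) shows that it is attained.

For (iv), test the null sequence $(0,h-\beta h_1)$ against $(\beta,h)$.
Their scores differ by $\beta\{\sigma_1+\sigma(h_1)\}$.
Let $\Phi$ be the standard normal distribution function.
The Neyman--Pearson lemma bounds the upper limit of the power by $\Phi(\beta\sqrt{I_\gamma}-\Phi^{-1}(1-\alpha))$.
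Let $\gamma\to0$.
The resulting bound is attained, since $\sqrt n\,Z/\sqrt\Gamma$ converges to $\mathcal N(\beta\sqrt I,1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eff}]
Repeat the proof of Lemma~\ref{lem:stat} with $\Pn[\check{\bm\xi}\check\psi(t)]$ and $\E[\bm\xi\psi(t)]$ in place of $\check{\bm D}$ and $\bm D$.
Their difference is again $O_P(\sqrt d\,R_n)$.
By Proposition~\ref{prop:clt} and Lemma~\ref{lem:ridge}, $\cS^*(t)$ is asymptotically linear, and its influence function is the projection of $\psi(t)$ on $\mathcal T$.
By~\eqref{eq:cov}, this projection is the canonical gradient of $S_E(t)$ in the model where only $S_E$ is unknown.
Its squared norm is the stated supremum, since $\E\sigma(h)^2=\mathcal I_1(h)$.
Regularity and optimality follow from the convolution theorem \cite[Theorem~25.20 and Lemma~25.23]{vdV}.
\end{proof}

\subsection{The plug-in procedures}

\begin{proof}[Proof of Proposition~\ref{prop:plugin}]
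Let $\mathsf a_i(\ell,t)$, $\mathsf b_i(\ell,t)$ and $\mathsf c_i(\ell,t)$ be the values of $1/a_i$, $b_i/(a_ic_i)$ and $1/c_i$ when $S_E(t)$ is replaced by $1\wedge e^{-\ell}$.
By (S), there is a tube $|\ell-\Lambda_E(t)|\le\gamma_0$ on which these functions are bounded and Lipschitz in $\ell$, uniformly in $i$ and $t$.
On its part where $\ell>0$, their $\ell$-derivatives are uniformly continuous in $\ell$.
Also $\mathsf c_i\ge1$.
Equation~\eqref{eq:gpp} is
\[
\dd\widehat\Lambda_E(t)=\Psi_n(\widehat\Lambda_E(t-),\dd t),\qquad
\Psi_n(\ell,\dd t)=\frac{\Pn[\mathsf a\,\dd N-Y\mathsf b\,\dd t]}{\Pn[Y\mathsf c]} .
\]
Work on the event $\Pn Y(\tau)\ge\PP(T\ge\tau)/2$, whose probability tends to one.
Between deaths this is a Lipschitz differential equation, so it has a unique solution until it leaves the tube.

For $\ell>0$ we have $\mathsf c_i=\mathsf a_iH_1$ and $\mathsf b_i=\mathsf a_iH_2\lambda_{P_i}$.
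By~\eqref{eq:H}, as in \cite[Lemma~2]{LGG}, the process $\Xi=\widetilde\Lambda_E-\Lambda_E$ satisfies $\dd\Xi=\Pn[a^{-1}\dd M]/\Pn[Y/c]$.
Moreover
\begin{equation}\label{eq:y}
\E[Y(t)/c(t)\mid\bm X]=y(t).
\end{equation}
The averages $\Pn[Y\mathsf c]$ and $\Pn[Y\partial_\ell\mathsf c]$, at $\ell=\Lambda_E(t)$, converge uniformly in $t$.
Indeed, their summands are monotone indicators multiplied by bounded equicontinuous functions.
By Rebolledo's theorem \cite[Theorem~II.5.1]{ABGK}, $\sqrt n\,\Xi$ converges to a continuous Gaussian martingale with variance measure $\nu$.

Put $\hat\delta=\widehat\Lambda_E-\Lambda_E$.
Up to and including the exit time from the tube,
\begin{equation}\label{eq:dhat}
\hat\delta(t)=\Xi(t)+\int_0^t\hat\delta(s-)\,\dd J_n(s),\qquad
|\dd J_n|\le K(\dd\Pn N+\dd s).
\end{equation}
Here $\dd J_n(s)$ is the divided difference of $\Psi_n(\cdot,\dd s)$ between $\Lambda_E(s)$ and $\widehat\Lambda_E(s-)$, or the derivative if these are equal.
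Gronwall's lemma gives $\sup|\hat\delta|\le K\sup|\Xi|=O_P(n^{-1/2})$.
Thus the solution stays in the tube, with probability tending to one.

On each $[\eta,\tau]$, the divided differences may now be replaced by derivatives at $\ell=\Lambda_E(s)$, with an error $o_P(1)$ in total variation.
The contribution of $[0,\eta]$ is controlled by the bound in~\eqref{eq:dhat}.
By the law of large numbers, $J_n(t)\to J(t)$ in probability, where
\[
J'=\frac{\E\bigl[Y(\lambda_O\,\partial_\ell\mathsf a-\partial_\ell\mathsf b-\lambda_E\,\partial_\ell\mathsf c)\bigr]}{y}.
\]
The bound in~\eqref{eq:dhat} makes this convergence uniform.
By~\eqref{eq:H}, the expression in parentheses is
\[
-\mathsf a\,(H_{11}\lambda_E+H_{12}\lambda_P)=-(\ln p)'/c .
\]
Using~\eqref{eq:y} and $p_i(0)=1$, we conclude that $J=-\ln\varphi$.

By~\eqref{eq:dhat}, $\sqrt n\,\hat\delta$ is asymptotically equicontinuous.
Approximating it by a step function on a fixed fine grid gives
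\[
\sup_t\Bigl|\int_0^t\hat\delta(s-)\,\dd(J_n-J)(s)\Bigr|=o_P(n^{-1/2}).
\]
Hence $\hat\delta=\Xi-\int\hat\delta\,\dd\ln\varphi+o_P(n^{-1/2})$, uniformly.
Solving this linear equation gives the expansion in (i).
Uniform consistency of $\hat a_i$ and $\hat c_i$ gives $n\widehat\sigma^2(t)\to\nu[0,t]$.

By (i), $\sqrt n(\widehat\Lambda_E-\widetilde\Lambda_E)(t)$ has a Gaussian limit with variance
\[
\int_0^t\Bigl\{\frac{\varphi(s)}{\varphi(t)}-1\Bigr\}^2\nu(\dd s).
\]
Since $\nu$ has a positive density and $\varphi(0)=1$, this vanishes for all $t$ exactly when $\varphi\equiv1$.
With a single life table and exponential margins, $\varphi(t)=H_1(\lambda_Et,\lambda_Pt)$.
If this always equals one, then $H(x,x')=x+H(0,x')=x+x'$, so $\Cop=\Pi$.
The converse is clear, and (ii) follows.

For (iii), the predictable process $\widehat w/n$ converges uniformly to $\pi_1\pi_2y$.
By~\eqref{eq:dhat}, $\hat\delta_g$ is the martingale $\Xi_g$ plus a process of total variation $O_P(n^{-1/2})$.
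Lenglart's inequality therefore allows us to replace $\widehat w/n$ by its limit in the numerator of $\widehat\chi$.
Since $y$ is monotone, (i), integration by parts and Fubini's theorem give
\[
\int_0^\tau y\,\dd\hat\delta_g=\int_0^\tau\bar y_g\,\dd\Xi_g+o_P(n^{-1/2}).
\]
The martingales $\sqrt n\,\Xi_g$ are orthogonal, with limiting variance measures $\nu_g/\pi_g$.
The denominator of $\widehat\chi$, divided by $n$, tends to $(\pi_1\pi_2)^2\sum_g\pi_g^{-1}\int_0^\tau y^2\dd\nu_g$.
This proves (iii).
\end{proof}

\section{Copula families}\label{apx:cop}

This appendix checks the conditions for four families.
Here $u\in(0,1)$ and $v$ denote the arguments of the copula.
\begin{itemize}
\item \emph{Frank.}
The copula is smooth on the closed square and has a positive density.

\item \emph{Clayton}, $\Cop=(u^{-\theta}+v^{-\theta}-1)_+^{-1/\theta}$ with $\theta>-1$, $\theta\neq0$.
We have $\Cop_1=(\Cop/u)^{1+\theta}$.
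Where $\Cop>0$,
\begin{align*}
\Cop_{11}&=(1+\theta)\{(\Cop/u)^{1+2\theta}-(\Cop/u)^{1+\theta}\}/u,\\
\Cop_{12}&=(1+\theta)\,\Cop^{1+2\theta}(uv)^{-1-\theta}.
\end{align*}
For $\theta>0$, $\Cop_{12}\le(1+\theta)/u$.
For $-1/2<\theta<0$, $\Cop$ is still $C^2$ on $(0,1)^2$ and $\Cop_{12}\le v^\theta/u$, while $v^{-\theta}\ge|\theta|(1-u)$ on $\{\Cop>0\}$.

\item \emph{Gumbel}, $\Cop=e^{-z}$ with $z=(x^\theta+x'^\theta)^{1/\theta}$, $x=-\ln u$, $x'=-\ln v$ and $\theta\ge1$.
Here $\Cop_1=(\Cop/u)(x/z)^{\theta-1}$.
Both $|\Cop_{11}|$ and $\Cop_{12}$ are at most $\{1+(\theta-1)/x\}/u$, and $x\ge1-u$.

\item \emph{Gaussian}, with correlation $|\varrho|<1$ and $z_u=\Phi^{-1}(u)$.
Here $\Cop_1=\Phi\bigl((z_v-\varrho z_u)/\sqrt{1-\varrho^2}\bigr)$.
Both $|\Cop_{11}|$ and $\Cop_{12}$ are at most $Ke^{z_u^2/2}$, which is $O(1/\{u(1-u)\})$.
\end{itemize}

In each family, $\Cop_1$ is continuous on $(0,1)\times[0,1]$ and positive wherever $\Cop$ is.
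If $\PP(T\ge\tau)>0$ and $S_E<1$ on $(0,\tau]$, then $A(t)\ge\E[Y(\tau)a(t)]$.
This lower bound is continuous and positive on $(0,\tau]$, so (A) holds.

The smoothness required in (R) holds for all four families, with $\theta>-1/2$ for Clayton.
Except for negative Clayton copulas, the lower bounds on $a_i$ and $c_i$ follow from the bounds on the hazards.
By compactness, only the behavior of $a_i$ as $t\to0$ needs checking, and only for the last two families.
For Gumbel, $x'/x$ stays bounded.
For the Gaussian copula, $z_v/z_u\to1$ uniformly over patients, so $a_i(t)\to1$.
The smoothness required in (S) holds for Frank and Clayton copulas.

\end{document}
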